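# On Separating Arithmetic Circuits by Counting Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi and Darwiche showed that decomposable and smooth arithmetic circuits (ACs) can be exponentially smaller when they are not required to be deterministic. Their proof imports a lower bound from communication complexity. In this paper, we give a short, self-contained proof of the same theorem, using the factor that reads $n$ bits as an integer. This factor has a decomposable and smooth AC of linear size. A deterministic AC, however, can only output products of its parameters, so it needs as many parameters as there are primes below $2^n$. The resulting lower bound of $(2^n-2)/n$ is within a factor $O(n)$ of the largest possible, and it uses neither decomposability nor smoothness.

## 1 Introduction

Arithmetic circuits became a standard tool for probabilistic inference through the work of Darwiche (2003), whose circuits were decomposable, smooth and deterministic. The sum-product networks of Poon & Domingos (2011) later gave up the last of these properties. Choi & Darwiche (2017, Theorem 4) proved that doing so can save exponential space. They exhibited a family of factors whose marginals are computed by decomposable and smooth circuits of polynomial size, but which need exponential size once determinism is also required.

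Their proof is a reduction to the separation between two classes of Boolean circuits, DNNF and d-DNNF (Bova et al., 2016), and the difficulty lies in that separation. One first turns a d-DNNF into a disjoint cover by balanced rectangles, and then applies a multi-partition communication bound of Sauerhoff (2003). The succinctness map of de Colnet & Mengel (2021) takes the same route. Recently, Mengel & Vinall-Smeeth (2026) found a second Boolean separation that could serve in the reduction. It uses a strengthened rectangle cover theorem, a lemma on matchings, and a discrepancy estimate. For functions of $N$ variables, both separations give a lower bound of $2^{\Omega(\sqrt N)}$.

These arguments look only at where a factor is non-zero. Our contribution is a proof that looks at the values of the factor, and so needs no decomposition of the circuit. The lower bound consists of an induction on nodes, a dimension count, and Chebyshev's estimate on the number of primes, whose brief proof we include. It is also stronger than the original: it is $\Omega(2^N/N)$ for $N$ variables, and it applies to every deterministic circuit.

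The paper proceeds as follows. Section 2 fixes the definitions. Section 3 constructs the small circuit, and Section 4 shows how determinism limits the values of a circuit. Section 5 proves the separation and discusses its reach.

## 2 Arithmetic Circuits

We adopt the definitions of Choi & Darwiche (2017). We write $\mathbf X$ for a set of discrete variables and $\mathbf x$ for an instantiation of them. A *factor* $f(\mathbf X)$ assigns a non-negative real number to each $\mathbf x$. For an instantiation $\mathbf y$ of $\mathbf Y\subseteq\mathbf X$, the *marginal* $f(\mathbf y)$ is the sum of $f(\mathbf x)$ over all $\mathbf x$ that agree with $\mathbf y$.

**Definition 1.** An *arithmetic circuit* $\mathcal{AC}(\mathbf X)$ is a rooted DAG in which each internal node is a $+$-node or a $*$-node, and each leaf is either an *indicator* $\lambda_{X=x}$ or a non-negative real *parameter*. Its value $\mathcal{AC}(\mathbf y)$ is the value of the root when indicators that contradict $\mathbf y$ are set to $0$ and all others to $1$. The circuit *computes $f$* if $\mathcal{AC}(\mathbf x)=f(\mathbf x)$ for all complete instantiations $\mathbf x$. It *computes the marginals of $f$* if $\mathcal{AC}(\mathbf y)=f(\mathbf y)$ for all instantiations $\mathbf y$, partial or complete.

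The *size* of a circuit is its number of nodes and edges. Note that a circuit computing the marginals of $f$ also computes $f$.

The *polynomial* of a factor $f$ is
$$\sum_{\mathbf x} f(\mathbf x)\prod_i\lambda_{X_i=x_i}.$$
Under instantiation $\mathbf y$, the product of indicators for $\mathbf x$ is $1$ if $\mathbf x$ agrees with $\mathbf y$, and $0$ otherwise. Hence, a circuit that expands to this polynomial computes the marginals of $f$ (Darwiche, 2003).

We now define the factor behind the separation.

**Definition 2.** For binary variables $X_1,\dots,X_n$, let
$$f_n(x_1,\dots,x_n)=\sum_{i=1}^n 2^{\,n-i}x_i .$$

The table of $f_n$ thus lists the numbers $0,1,\dots,2^n-1$. We abbreviate $\lambda_{X_i=1}$ by $\lambda_i$ and $\lambda_{X_i=0}$ by $\bar\lambda_i$.

## 3 Decomposability and Smoothness

The first two circuit properties are syntactic. Let $\mathit{vars}(v)$ be the set of variables that have an indicator at or below node $v$.

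**Definition 3 (Decomposability).** A circuit is *decomposable* if the children of each $*$-node have pairwise disjoint sets of variables.

**Definition 4 (Smoothness).** A circuit $\mathcal{AC}(\mathbf X)$ is *smooth* if its root has variables $\mathbf X$, and the children of each $+$-node all have the same set of variables.

Horner's rule, $f_i=2f_{i-1}+x_i$, leads directly to a circuit with both properties.

**Lemma 1.** *The marginals of $f_n$ are computed by a decomposable and smooth circuit of size $O(n)$ whose only parameter is $2$.*

**Proof.** Let $s_i=\lambda_i+\bar\lambda_i$. Set $U_1=s_1$ and $F_1=\lambda_1$, and for $i=2,\dots,n$ set
$$U_i=U_{i-1}*s_i,\qquad F_i=(2*F_{i-1}*s_i)+(U_{i-1}*\lambda_i).$$
Each step adds a constant number of nodes and edges. We have $\mathit{vars}(U_i)=\mathit{vars}(F_i)=\{X_1,\dots,X_i\}$, while $s_i$ and $\lambda_i$ mention only $X_i$. The circuit rooted at $F_n$ is therefore decomposable and smooth. By induction, $U_i$ expands to the polynomial of the constant factor $1$ over $X_1,\dots,X_i$, and $F_i$ expands to the polynomial of $2f_{i-1}+x_i=f_i$. Hence, $F_n$ computes the marginals of $f_n$. $\square$

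For example,
$$F_2=2\lambda_1(\lambda_2+\bar\lambda_2)+(\lambda_1+\bar\lambda_1)\lambda_2=\bar\lambda_1\lambda_2+2\lambda_1\bar\lambda_2+3\lambda_1\lambda_2 .$$
When both bits are $1$, the root adds $2$ and $1$ to obtain $3$, a number that is not a product of the circuit's parameters. We show next that determinism rules this out.

## 4 Determinism

**Definition 5 (Determinism).** A circuit is *deterministic* if, under every complete instantiation, no $+$-node has more than one non-zero input.

The following lemma is the only fact about deterministic circuits that we need. Here, a product may use a parameter repeatedly, and the empty product is $1$.

**Lemma 2.** *If a deterministic circuit computes $f$, then each non-zero value $f(\mathbf x)$ is a product of positive parameters of the circuit.*

**Proof.** Fix $\mathbf x$. We show by induction that every non-zero node value is such a product. A non-zero leaf equals $1$ or a positive parameter. A non-zero $*$-node is the product of its children, all of which are non-zero. A non-zero $+$-node equals its unique non-zero child. $\square$

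Taking logarithms turns this into a lower bound.

**Lemma 3.** *Suppose the values $f(\mathbf x)$ include $k$ pairwise coprime integers greater than $1$. Then a deterministic circuit that computes $f$ has at least $k$ distinct parameters.*

**Proof.** Let $q_1,\dots,q_k$ be these integers, and let $\theta_1,\dots,\theta_r$ be the distinct positive parameters. By Lemma 2, each $\log q_j$ lies in the span of $\log\theta_1,\dots,\log\theta_r$ over $\mathbb Q$, which has dimension at most $r$.

The numbers $\log q_j$ are linearly independent over $\mathbb Q$. Indeed, suppose $\sum_j c_j\log q_j=0$, where we may take the $c_j$ to be integers. Then
$$\prod_{c_j>0}q_j^{\,c_j}=\prod_{c_j<0}q_j^{-c_j}.$$
The two sides are coprime, so both equal $1$ and every $c_j$ is $0$. Hence, $k\le r$. $\square$

For example, $f_3$ takes the values $2,3,5,7$. A deterministic circuit for it needs four parameters, whatever its structure and even if its parameters are irrational.

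These lemmas have precedents. For circuits that are also decomposable and smooth, Lemma 2 follows from Lemma 5 of Choi & Darwiche (2017). They call a set of parameters *complete* for a factor when its products include all values of the factor, and they use this notion to study which parameters suffice for compilation. Lemma 3 bounds the size of such a set from below. The same phenomenon is classical for weighted automata: the non-zero outputs of an unambiguous automaton lie in a finitely generated multiplicative group. This is the easy half of the characterization of Pólya series (Reutenauer, 1979; Bell & Smertnig, 2021), and our argument is a quantitative version of it for circuits.

The factor $f_n$ is itself a familiar example in work on ordered decision diagrams, where additive and multiplicative edge weights have been compared for succinctness; see, e.g., Fargier et al. (2013). Primes have also been used, through matrix rank, in lower bounds for squared structured circuits (Wang & Van den Broeck, 2025). We are not aware of an earlier proof of the separation below by counting parameters.

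## 5 The Cost of Enforcing Determinism

It remains to count primes. The next lemma is a form of Chebyshev's bound, and its proof is the classical one of Gelfond and Schnirelman; see also Nair (1982).

**Lemma 4.** *There are at least $(2^n-2)/n$ primes below $2^n$.*

**Proof.** Let $k$ be the number of these primes, write $2^n-1=2m+1$, and let $L=\operatorname{lcm}(1,\dots,2m+1)$. Since $L$ is a product of $k$ prime powers, each below $2^n$, we have $L\le 2^{nk}$. The polynomial $t^m(1-t)^m$ has integer coefficients and degree $2m$, so $L\int_0^1t^m(1-t)^m\,dt$ is a positive integer. The integrand is at most $4^{-m}$, so $L\ge4^m$. Hence, $nk\ge 2m=2^n-2$. $\square$

The theorem of Choi and Darwiche now follows, in a stronger form.

**Theorem 1 (Separation).** *For every $n\ge1$:*

1. *there is a decomposable and smooth circuit of size $O(n)$ that computes the marginals of $f_n$;*
2. *every deterministic circuit that computes $f_n$ has size at least $(2^n-2)/n$. In particular, this holds for every deterministic, decomposable and smooth circuit that computes the marginals of $f_n$.*

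**Proof.** Part 1 is Lemma 1. For Part 2, every prime below $2^n$ is a value of $f_n$. By Lemmas 3 and 4, the circuit has at least $(2^n-2)/n$ distinct parameters, and hence at least that many leaves. $\square$

The separation does not depend on how parameters are encoded. The small circuit uses only the number $2$, which may be replaced by $1+1$, and the values of $f_n$ have $n$ bits. The lower bound allows arbitrary non-negative real parameters at unit cost.

The bound is also close to optimal. By branching on the variables one at a time, any factor over $n$ binary variables obtains a deterministic, decomposable and smooth circuit of size $O(2^n)$. If we admit parameters with exponentially many digits, as Definition 1 does, we can close the remaining gap and dispense with Lemma 4. The proofs of the next two corollaries are in the appendix.

**Corollary 1.** *There is a strictly positive factor over $n$ binary variables whose marginals are computed by a decomposable and smooth circuit of size $O(n)$, while every deterministic circuit computing it has at least $2^n$ distinct parameters.*

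For this factor, a deterministic circuit must store as many numbers as the full table. The separation also arises in one of the simplest probabilistic models.

**Corollary 2.** *There is a naive Bayes network, with an $n$-valued class and $n$ binary features, such that every deterministic circuit computing the distribution of the features has size at least $(2^n-2)/n-1$.*

We finally note what the Boolean route provides beyond the separation theorem. It gives a lower bound for deterministic and decomposable circuits that merely have the correct zeros, and it has been extended to approximate representations (Leland & Choi, 2025). Our argument concerns exact computation, as the theorem does. It gives neither of these extensions, and it does not separate DNNF from d-DNNF. Conversely, the Boolean route cannot show that $f_n$ is hard, since $f_n$ is non-zero exactly when the single clause $X_1\vee\dots\vee X_n$ holds. Determinism can therefore be exponentially costly even when the underlying Boolean function is trivial.

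## A Proofs

**Proof of Corollary 1.** We use the coprime sequence from Gödel's $\beta$-function. Let $M=(2^n)!$ and $g_n=1+M(f_n+1)$. With the nodes of Lemma 1, the circuit $(M*F_n)+((M+1)*U_n)$, in which $M$ and $M+1$ are parameters, is decomposable and smooth. It has size $O(n)$ and expands to the polynomial of $g_n$.

The values of $g_n$ are $1+jM$ for $j=1,\dots,2^n$. Suppose a prime $p$ divides both $1+iM$ and $1+jM$, where $i<j$. Then $p$ divides $(j-i)M$ but not $M$, so it divides $j-i$. But $j-i$ divides $M$, a contradiction. The $2^n$ values are thus pairwise coprime, and Lemma 3 applies. $\square$

**Proof of Corollary 2.** Give class $i\in\{1,\dots,n\}$ the probability $2^{n-i}/(2^n-1)$. Given class $i$, let $X_i=1$ and let the other features be independent fair bits. Then $\Pr(\mathbf x)=f_n(\mathbf x)/Z$, where $Z=2^{n-1}(2^n-1)$. Multiplying a deterministic circuit for this distribution by the parameter $Z$ gives a deterministic circuit for $f_n$ with at most one more distinct parameter. The bound follows from Lemmas 3 and 4. $\square$
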